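# Linking Decision Points to Guarantee Efficiency Gains in Time-Varying Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Micro-randomized trials (MRTs) randomize each participant at $T$ decision points and record auxiliary variables that often predict the outcome well. With a single randomization, regression adjustment with interactions never harms asymptotic precision. For its extension to MRTs, the A2-WCLS method of Shi, Wu and Dempsey, an efficiency gain is guaranteed only under further assumptions. We ask whether a different centering function, working model or learner could restore the unconditional guarantee. We show that the obstruction is pooling: the point estimate does not use which records belong to the same participant. An estimator that links at most $k$ consecutive decision points and never harms can deliver the variance reduction of only $O(k)$ decision points. This order is attained, and the limit applies even when the trial has no carryover. In a Gaussian model we find the exact trade-off between gain and harm. If the auxiliary variable explains half of the outcome variance, a pooled no-harm estimator obtains the benefit of at most 3.11 decision points, however long the trial. For general moments, a soft-thresholding recursion gives the largest gain that a pooled estimator can guarantee.

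*Keywords:* Asymptotic Efficiency; Carryover; Causal Excursion Effect; Covariate Adjustment; Micro-randomized Trials.

## 1 Introduction

Mobile health interventions are commonly evaluated in micro-randomized trials. At each decision point the study records a participant's context, randomizes a treatment and measures a proximal outcome. The standard analysis stacks these records and fits a weighted and centered least squares (WCLS) regression (Boruvka et al., 2018). Participant identifiers enter the standard error, but not the point estimate.

Shi, Wu and Dempsey (2023) extended the interacted regression of Lin (2013) to this setting. Their method, A2-WCLS, centers the auxiliary variables in a way that preserves consistency. For the effect at one decision point they recover Lin's guarantee. For the time-smoothed effect they prove a gain over WCLS given a correct effect model, exogenous residuals and a known centering function. They note that a gain is not guaranteed in general.

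This leaves open whether the guarantee is lost by A2-WCLS in particular or by every analysis of stacked records. We ask a quantitative version of that question: *how much of a participant's trajectory must an estimator link together in order to gain efficiency without ever losing it?*

**Main Contributions.** We say that an estimator has *span* $k$ if it depends on the data through the distributions of $k$ consecutive records. Pooled regressions have span 1. We prove three results.

1. Every no-carryover law with bounded, noisy outcomes has a mirror law that agrees with it on all windows of length $k$. Whatever a span-$k$ estimator gains at the first law, it loses at the second, up to $O(k)$. The full gain from adjustment is typically of order $T$, so a no-harm estimator keeps a share of order $k/T$ at best.
2. In a Gaussian model we determine the exact trade-off between gain and harm, and the exact gain of the best no-harm estimator.
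3. For arbitrary time-varying moments we find the largest gain that a pooled estimator can guarantee, together with an estimator that attains it.

Section 2 reviews the setting and earlier work. Section 3 defines span and introduces the estimators. Section 4 states the main results, Section 5 evaluates them numerically, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

We observe $N$ independent and identically distributed trajectories of records $O_t=(Z_t,A_t,Y_{t+1})$, $t=1,\dots,T$. Here $Z_t\in\mathbb R^d$ holds the pre-treatment auxiliary variables, $A_t$ is a binary treatment and $Y_{t+1}$ is the proximal outcome. Let $\mathcal F_t=\sigma(O_1,\dots,O_t)$ and $H_t=(O_1,\dots,O_{t-1},Z_t)$.

The model $\mathcal M$ consists of all laws with finite second moments, nonsingular $\Sigma_t=\operatorname{Var}(Z_t)$, and $P(A_t=1\mid H_t)=p$ for a known $p\in(0,1)$. Write
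$$v=p(1-p),\qquad \xi_t=(A_t-p)/v,\qquad \tilde Z_t=Z_t-\mathbb E Z_t .$$
The sample average is $\mathbb P_N$ and the $L_2$ norm is $\|\cdot\|$. Asymptotic variances refer to $N\to\infty$ with $T$ fixed.

A law has *no carryover* if it can be generated as follows. A path $X=(X_1,\dots,X_T)$, with $X_t=(Z_t,Y_{t+1}(0),Y_{t+1}(1))$, is drawn with arbitrary serial dependence. Treatments are independent Bernoulli$(p)$ variables, independent of $X$. The outcome is $Y_{t+1}=Y_{t+1}(A_t)$.

### 2.1 Causal Excursion Effects and Existing Estimators

Let $\mu_{t,j}=\mathbb E[Y_{t+1}\mid A_t=j]$. Under the usual identification assumptions, $\beta_t=\mu_{t,1}-\mu_{t,0}$ is the marginal causal excursion effect at time $t$. The difference in means has influence function $\psi_t=\xi_t(Y_{t+1}-\mu_{t,A_t})$.

Let $\gamma_{t,j}$ be the population least squares slope of $Y_{t+1}$ on $Z_t$ in arm $j$. Lin's estimator has influence function $\psi_t-D_t^{\mathrm L}$, where
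$$D_t^{\mathrm L}=\xi_t\{(1-p)\gamma_{t,1}+p\gamma_{t,0}\}^\top\tilde Z_t .$$
It lowers the asymptotic variance by $\|D_t^{\mathrm L}\|^2$ (Tsiatis et al., 2008; Lin, 2013).

Consider A2-WCLS for the fully marginal effect, with controls $(1,Z_t)$ and an estimated centering constant. It is Lin's regression on the $NT$ stacked records. If the first two moments in each arm do not change with $t$, its influence function is $T^{-1}\sum_t(\psi_t-D_t^{\mathrm L})$.

### 2.2 Literature Review: No-Harm Adjustment

Shi and Dempsey (2025) and Cheng, Bell and Qian (2026) replace the linear working model by flexible learners. The latter derive an efficiency bound under working assumptions that restrict carryover. They also take up the question of whether their own estimator can inflate the variance.

It is known that a particular regression can hurt under dependence, and that a better one can repair it. See Su and Ding (2021) for clusters, Wang and Li (2025) for interference, and Sudijono et al. (2026) and Tian et al. (2026) for two-sided designs. We claim no novelty for either phenomenon. Our results bound what *every* estimator of a given span can achieve, and we know of no earlier bound of this kind.

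Several tools are borrowed:

- Choosing augmentation coefficients to minimize variance is standard (Rubin and van der Laan, 2008).
- Criterion (4) below contains the nested group penalty of Zhao, Rocha and Yu (2009). Recursion (5) is an instance of the proximal algorithm of Jenatton et al. (2011).
- The sum of residual standard deviations in (8) is the analogue of Neyman's (1923) bound on effect heterogeneity.
- Appendix C uses exponential drift analysis in the manner of Hajek (1982).
- Lemma 3.2 is related to the broken sample problem (Bai and Hsing, 2005).

## 3 Estimand and Inferential Method

The time-smoothed marginal effect is $T^{-1}\sum_t\beta_t$. To avoid factors of $T$ we work with $\theta=\sum_t\beta_t$. The unadjusted estimator $\hat\theta^{\mathrm U}$ sums the differences in means. It has influence function $\psi^{\mathrm U}=\sum_t\psi_t$ and asymptotic variance $V_P^{\mathrm U}=\|\psi^{\mathrm U}\|^2$.

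By an *estimator* we mean one that satisfies, at each $P\in\mathcal M$,
$$\hat\theta-\theta=\mathbb P_N[\psi^{\mathrm U}-M]+o_p(N^{-1/2}),\qquad M=\sum_{t=1}^T\xi_tg_t(H_t),\tag{1}$$
for square-integrable $g_t$ that may depend on $P$. Such sums $M$ form the orthogonal complement of the tangent space when the randomization probabilities are known. Hence (1) covers every regular asymptotically linear estimator (van der Laan and Robins, 2003).

The *gain* of an estimator is
$$G_P=V_P^{\mathrm U}-\|\psi^{\mathrm U}-M\|^2,$$
and the estimator is *no-harm* if $G_P\ge0$ for all $P\in\mathcal M$. At a no-carryover law, Lin adjustment at every decision point gains $\sum_t\|D_t^{\mathrm L}\|^2$. We call this the *full gain*.

**Table 1.** Summary of the efficiency results.

| Estimators | Setting | Result | Reference |
|---|---|---|---|
| No-harm, span $k$ | No carryover | Gain at most $Ck$ | Theorem 4.2 |
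| No-harm, span 1 | Any dependence | $\lVert M\rVert^2\le C$ | Corollary 4.3 |
| No-harm, span $k$ | Gaussian | Exact best gain | Theorem 4.4 |
| Span 1 | Any given moments | Exact guaranteed gain | Theorem 4.5 |

### 3.1 The Span of an Estimator

A *window* is a tuple $(O_{t-k+1},\dots,O_t)$. Write $P\sim_kQ$ if every window has the same law under $P$ and $Q$. Such laws share all the effects $\beta_t$.

**Definition 3.1.** An estimator has *span $k$* if its influence function is a sum of square-integrable functions of single windows, and these functions are the same at any two laws $P\sim_kQ$.

WCLS, A2-WCLS and time-specific Lin adjustment have span 1. So does augmentation by any learner whose limit is a function of $(t,Z_t,A_t)$ determined by the laws of single records. Adding $k-1$ lagged records as predictors gives span $k$.

For discrete data, the two requirements in the definition follow from the way the estimator is computed.

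**Lemma 3.2.** *Let $P\sim_kQ$ have the same finite support. Let $\hat\theta$ be any function of the frequency tables of the windows that is asymptotically linear at $P$. Then its influence function is a sum of functions of single windows, and $\hat\theta$ is asymptotically linear at $Q$ with the same influence function.*

Let $u_t=\mathbb E[\psi_t\mid\mathcal F_{t-1}]$. This is the treatment effect at time $t$ given the earlier records, minus its mean.

**Lemma 3.3.** *Every estimator satisfies*
$$G_P=\sum_t\mathbb E\big[2\psi_t\xi_tg_t-\xi_t^2g_t^2\big]+2\,\mathbb E\Big[M\sum_tu_t\Big].\tag{2}$$

The first term adds up the time-specific gains. The second records how past treatments change later treatment effects. Windows need not reveal it.

**Example 3.4.** Let $p=1/2$, and let the $Z_t$ and $\epsilon_t$ be independent standard normal variables. Compare
$$P:\ Y_{t+1}=Z_t+\epsilon_t,\qquad\qquad Q:\ Y_{t+1}=Z_t-\tfrac14\xi_t\xi_{t-k}Z_{t-k},$$
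where variables with nonpositive indices are unobserved independent copies. Under $Q$, each record has its $P$-law and the residue classes modulo $k$ are independent. Thus $P\sim_kQ$.

A2-WCLS has variance $4T$ under both laws. The unadjusted variance is $8T$ under $P$. Under $Q$, the terms $\psi_t=\xi_tZ_t-\xi_{t-k}Z_{t-k}$ telescope, and the unadjusted variance is $8k$.

### 3.2 Blockwise Shrunken Adjustment

Divide the decision points into consecutive blocks $B_1,\dots,B_n$ of length $k$, allowing $B_1$ to be shorter. Put
$$\Psi_i=\sum_{t\in B_i}\psi_t,\qquad D_i=\sum_{t\in B_i}\xi_tc_t^\top\tilde Z_t,\qquad c_t=v\Sigma_t^{-1}\mathbb E[\xi_t\tilde Z_t\Psi_i].$$
Then $D_i$ is the projection of $\Psi_i$ on the coordinates of $\xi_t\tilde Z_t$, $t\in B_i$. For $k=1$ it equals $D_i^{\mathrm L}$. Given weights $\hat\lambda_i\in[0,1]$ and sample versions $\hat c_t$, define
$$\hat\theta(\hat\lambda)=\hat\theta^{\mathrm U}-\sum_{i=1}^n\hat\lambda_i\sum_{t\in B_i}\hat c_t^\top\,\mathbb P_N\big[\xi_t(Z_t-\mathbb P_NZ_t)\big].\tag{3}$$

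Let $a_i=\|D_i\|$ and $\sigma_i=\|\Psi_i-D_i\|$. Define
$$J(\lambda)=\sum_{i=1}^n(2\lambda_i-\lambda_i^2)a_i^2-2\sum_{i=2}^n\sigma_iL_{i-1},\qquad L_i=\Big(\sum_{l\le i}\lambda_l^2a_l^2\Big)^{1/2}.\tag{4}$$
Starting from $r_0=0$, set
$$r_i^2=a_i^2+(r_{i-1}-\sigma_i)_+^2,\qquad \kappa_i=(1-\sigma_i/r_{i-1})_+,\qquad \lambda_i^*=\prod_{l>i}\kappa_l,\tag{5}$$
with $\kappa_i=0$ when $r_{i-1}=0$.

**Lemma 3.5.**

1. *If $\hat\lambda_i\to\lambda_i$ in probability whenever $a_i>0$, then (3) satisfies (1) with $M=\sum_i\lambda_iD_i$, and $G_P\ge J(\lambda)$.*
2. *For any nonnegative numbers $a_i,\sigma_i$, we have $J(\lambda^*)=r_n^2$. The weight $\lambda_i^*$ is continuous in these numbers wherever $a_i>0$.*

The plug-in weights $\hat\lambda^*$ therefore give a no-harm estimator of span $k$. Its asymptotic variance is consistently estimated by the sample variance of its estimated influence function.

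## 4 Theoretical Results

### 4.1 The Limit on No-Harm Adjustment

Let $\mathcal X_t=\sigma(X_1,\dots,X_{t-1},Z_t)$.

**Assumption 4.1.** The law $P\in\mathcal M$ has no carryover, the potential outcomes lie in $[0,1]$, and for some $\nu>0$ and all $t$,
$$\operatorname{Var}\{(1-p)Y_{t+1}(1)+pY_{t+1}(0)\mid\mathcal X_t\}\ge\nu\quad\text{almost surely}.$$

No stationarity, mixing or linearity is required.

**Theorem 4.2.** *There is a constant $C$, depending only on $p$ and $\nu$, with the following property. For all $1\le k\le T$ and every $P$ satisfying Assumption 4.1, there is a law $Q\in\mathcal M$, with $Q\sim_kP$ and the same null sets as $P$, such that:*

1. *Every span-$k$ estimator satisfies $G_P+G_Q\le Ck$. Moreover, $(V_Q^{\mathrm U})^{1/2}\le(V_P^{\mathrm U})^{1/2}+(Ck)^{1/2}$.*
2. *Every no-harm span-$k$ estimator satisfies $G_P\le Ck$ and $\mathbb E_PM^2\le Ck$.*

*Conversely, (3) with weights $(0,\dots,0,1)$ is a no-harm span-$k$ estimator with $G_P=\sum_{t>T-k}\|D_t^{\mathrm L}\|^2$.*

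One mirror law $Q$ serves for all estimators. The bound on $V_Q^{\mathrm U}$ shows that the loss at $Q$ is not concealed by a much larger baseline variance.

Since $Q$ has the same null sets as $P$, it respects any deterministic relations among the variables. For example, when $P$ has no treatment effect, $Z_t$ may be the previous outcome. If $P$ has finite support, Lemma 3.2 extends the theorem to every function of the window tables that satisfies (1) at $P$.

Parts 1 and 2 also hold when the benchmark $\hat\theta^{\mathrm U}$ is replaced by any span-1 estimator with bounded $g_t$, such as WCLS with bounded fitted values. The constant then depends on that bound as well.

For pooled estimators the conclusion extends to laws with carryover.

**Corollary 4.3.** *Let $P\in\mathcal M$ be any law with $Y_{t+1}\in[0,1]$ and $\operatorname{Var}(Y_{t+1}\mid Z_t,A_t)\ge2\nu$ for all $t$. Every no-harm span-1 estimator has $\mathbb E_PM^2\le C$. Its efficiency relative to $\hat\theta^{\mathrm U}$ therefore tends to 1 along any sequence of such laws with $V_P^{\mathrm U}\to\infty$.*

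### 4.2 The Exact Trade-off in a Gaussian Model

Let $p=1/2$ and $T=nk$. Let $P$ have independent records with
$$Y_{t+1}=\beta_tA_t+(aZ_t+\sigma\epsilon_t)/2,\tag{6}$$
where $a,\sigma>0$, and $Z_t,\epsilon_t$ are standard normal and independent of each other and of $A_t$. The unadjusted variance is $T(a^2+\sigma^2)$ and the full gain is $Ta^2$. Write $r_n(x)$ for the output of (5) with $a_i\equiv a$ and $\sigma_i\equiv x$.

**Theorem 4.4.** *In model (6):*

1. *For each $w\in(0,1]$, with $Q$ ranging over $\mathcal M$,*
$$\max_{\text{span }k}\Big\{(1-w)G_P+w\inf_{Q\sim_kP}G_Q\Big\}=k\,r_n(w\sigma)^2 .$$
2. *The largest gain at $P$ among no-harm span-$k$ estimators is exactly $kK_na^2$, where*
$$K_n=\min_{0\le x<\sigma}\frac{\sigma\,r_n(x)^2}{a^2(\sigma-x)}\ \ \uparrow\ \ K=\min_{0<x<\sigma}\frac{\sigma(a^2+x^2)^2}{4a^2x^2(\sigma-x)}\qquad(n\to\infty).\tag{7}$$

The best no-harm estimator of span $k$ thus keeps exactly the fraction $K_nk/T$ of the full gain.

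### 4.3 The Largest Guaranteed Gain of a Pooled Estimator

Now take $k=1$, any $p$ and any $P\in\mathcal M$. Let $s_{t,j}^2$ be the least squares residual variance in arm $j$, and put
$$b_t^2=(\gamma_{t,1}-\gamma_{t,0})^\top\Sigma_t(\gamma_{t,1}-\gamma_{t,0}),\qquad \bar\sigma_t^2=b_t^2+(s_{t,0}+s_{t,1})^2.\tag{8}$$

Fix sensitivity bounds $\delta_t\in[0,\infty]$. Let $\mathcal Q$ contain the laws in $\mathcal M$ that satisfy, for every $t$:

- the mean and covariance of $(Z_t,Y_{t+1})$ in each arm are the same as under $P$;
- $\|u_t\|\le\delta_t$.

Taking $\delta_t=\infty$ leaves carryover unrestricted.

**Theorem 4.5.** *Use $a_t=\|D_t^{\mathrm L}\|$ and $\sigma_t=\min(\delta_t,\bar\sigma_t)$ in (4) and (5).*

1. *For any fixed weights, estimator (3) has $\min_{Q\in\mathcal Q}G_Q=J(\lambda)$.*
2. *Over all span-1 estimators, the maximum of $\inf_{Q\in\mathcal Q}G_Q$ is $r_T^2$. It is attained by (3) with plug-in weights $\hat\lambda^*$.*

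Suppose the moments and bounds are constant over time, with $a_t=a>0$ and $\sigma_t=\sigma>0$. If $a\le\sigma$, the maximin estimator adjusts only at the last decision point and guarantees $a^2$. If $a>\sigma$, the guarantee increases with $T$ to $(a^2+\sigma^2)^2/(4\sigma^2)$.

In the same setting, part 1 gives the exact worst-case gain of A2-WCLS:
$$Ta^2-2a\sigma\sum_{t=1}^{T-1}\sqrt t .\tag{9}$$

## 5 Numerical Illustration

In model (6), the auxiliary variable explains a fraction $R^2=a^2/(a^2+\sigma^2)$ of the within-arm outcome variance. Table 2 evaluates (7). The last two columns give $(1-R^2K/T)^{-1}$, which bounds the relative efficiency of every pooled no-harm estimator.

**Table 2.** Efficiency relative to the unadjusted estimator in model (6).

| $R^2$ | $K$ | A2-WCLS | No-harm bound, $T=30$ | No-harm bound, $T=100$ |
|---|---|---|---|---|
| 0.2 | 1.74 | 1.25 | 1.012 | 1.003 |
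| 0.5 | 3.11 | 2.00 | 1.055 | 1.016 |
| 0.8 | 8.22 | 5.00 | 1.281 | 1.070 |
| 0.9 | 16.68 | 10.00 | 2.001 | 1.177 |

Harm does not require strong carryover. Expression (9) is negative once $\sigma$ exceeds about $3a/(4\sqrt T)$. For $T=30$ the threshold is $0.14a$.

## 6 Discussion

In a long MRT, a pooled analysis cannot combine Lin's guarantee with a substantial gain. Assumptions of the kind made by Shi, Wu and Dempsey are therefore unavoidable for pooled methods, whatever centering function or learner is used.

Two routes remain. The analyst can bound carryover and apply Theorem 4.5. Alternatively, participant identifiers can enter the point estimate. With $k=T$, estimator (3) is the classical variance-minimizing augmentation, which never harms and obtains the full gain when there is no carryover. Our results show that linking on the scale of the whole trial is necessary to obtain even a fixed share of that gain safely.

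We have treated marginal proximal effects under a constant randomization probability. This case is enough to rule out a general guarantee. Exact constants for moderated effects, lagged outcomes and history-dependent randomization remain open. The results also do not restrict guarantees confined to a submodel in which $Z_t$ is known to encode the treatment history, since one record then already links the trajectory.

## Appendix A: Proof of Lemma 3.2 and Consequences of Span

### A.1 Proof of Lemma 3.2

Let the support have $m$ points, and let $\mathbf n$ be the vector of trajectory counts. The window tables are $\Lambda\mathbf n$ for a 0–1 matrix $\Lambda$. Regard $P$, $Q$ and the influence function $\phi$ as vectors, and put
$$\mathcal E_N(\mathbf n)=\sqrt N(\hat\theta-\theta)-\phi^\top\mathbf n/\sqrt N .$$
Let $\mathcal B_N(P,c)$ be the set of count vectors within Euclidean distance $c\sqrt N$ of $NP$.

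This set has order $N^{(m-1)/2}$ points. By Stirling's formula, each has probability of order $N^{-(m-1)/2}$, uniformly for fixed $c$. By tightness, $\mathcal E_N\to0$ in $P$-probability if and only if, for all $c,\varepsilon>0$, only $o(N^{(m-1)/2})$ points of $\mathcal B_N(P,c)$ have $|\mathcal E_N|>\varepsilon$. The same criterion holds for $Q$.

The kernel of $\Lambda$ has an integer basis, so each of its vectors is within a bounded distance of an integer vector in the kernel. Adding such an integer vector to $\mathbf n$ changes neither $N$ nor $\hat\theta$.

Take $z\in\ker\Lambda$ and integer kernel vectors $z_N=\sqrt Nz+O(1)$. For large $N$, the criterion gives a point $\mathbf n\in\mathcal B_N(P,1)$ with $|\mathcal E_N|\le\varepsilon$ at both $\mathbf n$ and $\mathbf n+z_N$. Hence $|\phi^\top z|\le2\varepsilon$ for every $\varepsilon$. So $\phi$ lies in the row space of $\Lambda$, which is the first claim.

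Since $Q-P\in\ker\Lambda$, we may next take integer kernel vectors $z_N=N(Q-P)+O(1)$. Translation by $-z_N$ preserves $\mathcal E_N$ and, for large $N$, maps $\mathcal B_N(Q,c)$ into $\mathcal B_N(P,c+1)$. The criterion for $Q$ follows. ∎

### A.2 The Form of the Adjustment

Indices below 1 are omitted in the next lemma.

**Lemma A.1.** *Consider a span-$k$ estimator.*

1. *At a no-carryover law, $\xi_tg_t$ is a function of $(X,A_{t-k+1},\dots,A_t)$.*
2. *At a law with independent records, $\xi_tg_t$ is a function of $(O_{t-k+1},\dots,O_t)$.*
3. *If $k=1$, then at every law $g_t$ is a function of $Z_t$. It is the same function as at the product of the record laws.*

*Proof.* By Definition 3.1, $M$ is a sum of window functions. In case 1,
$$\xi_tg_t=\mathbb E[M\mid X,A_1,\dots,A_t]-\mathbb E[M\mid X,A_1,\dots,A_{t-1}].$$
By independence, only windows containing $t$ contribute, and none of these starts before $t-k+1$. Case 2 follows in the same way from $\xi_tg_t=\mathbb E[M\mid\mathcal F_t]-\mathbb E[M\mid\mathcal F_{t-1}]$.

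For case 3, write $M=\sum_t\phi_t(O_t)$ with centered $\phi_t$. The product of the record laws is in $\mathcal M$ and gives the same $\phi_t$. Under that law $\phi_t=\xi_tg_t$, so
$$g_t=\mathbb E[\phi_t/\xi_t\mid H_t]=\mathbb E[\phi_t/\xi_t\mid Z_t].$$
The identity $\phi_t(O_t)=\xi_tg_t(Z_t)$ involves one record, so it also holds under the original law. ∎

## Appendix B: Proofs of Lemmas 3.3 and 3.5

### B.1 Proof of Lemma 3.3

We have $G_P=2\mathbb E[\psi^{\mathrm U}M]-\mathbb EM^2$, and the terms of $M$ are orthogonal. The expectation $\mathbb E[\psi_s\xi_tg_t]$ is zero for $s<t$ and equals $\mathbb E[u_s\xi_tg_t]$ for $s>t$. Also $\mathbb E[u_s\xi_tg_t]=0$ for $s\le t$. Summing gives (2). ∎

### B.2 Proof of Lemma 3.5

*Part 1.* The law of large numbers gives $\hat c_t\to c_t$, and
$$\mathbb P_N[\xi_t(Z_t-\mathbb P_NZ_t)]=\mathbb P_N[\xi_t\tilde Z_t]+O_p(N^{-1}).$$
If $a_i=0$, then $c_t=0$ on $B_i$, and that block contributes $o_p(N^{-1/2})$. This proves (1).

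The $D_i$ are orthogonal, $\mathbb E[\Psi_iD_i]=a_i^2$, and $\mathbb E[\Psi_iD_l]=0$ for $l>i$. Thus
$$G_P=\sum_i(2\lambda_i-\lambda_i^2)a_i^2+2\sum_i\mathbb E\Big[(\Psi_i-D_i)\sum_{l<i}\lambda_lD_l\Big].\tag{10}$$
Cauchy–Schwarz gives $G_P\ge J(\lambda)$.

*Part 2.* Take $\lambda=\lambda^*$. Since $r_i^2=a_i^2+\kappa_i^2r_{i-1}^2$ and $\lambda_{i-1}=\kappa_i\lambda_i$, induction gives $L_i=\lambda_ir_i$. Checking the cases $\kappa_i>0$ and $\kappa_i=0$ also gives
$$\lambda_ir_i^2=\lambda_ia_i^2+\lambda_{i-1}r_{i-1}^2-\sigma_iL_{i-1}.$$
Summing over $i$ yields $r_n^2=\sum_i\lambda_ia_i^2-\sum_i\sigma_iL_{i-1}$. Hence $J(\lambda^*)=2r_n^2-L_n^2=r_n^2$.

If $a_i>0$, the factors $\kappa_{i+1},\kappa_{i+2},\dots$ have positive denominators up to and including the first factor that vanishes. These factors are continuous and the remaining ones are bounded. So $\lambda_i^*$ is continuous. ∎

## Appendix C: Proofs of Theorem 4.2 and Corollary 4.3

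Define
$$\tilde Y_t=(1-p)\{Y_{t+1}(1)-\mu_{t,1}\}+p\{Y_{t+1}(0)-\mu_{t,0}\},\qquad m_t=\mathbb E[\tilde Y_t\mid\mathcal X_t],\qquad e_t=\tilde Y_t-m_t .$$
Then $|m_t|\le1$ and $|e_t|\le1$. Checking both values of $A_t$ shows that
$$\psi^{\mathrm U}=\tau+\Phi+\sum_t\xi_te_t,\qquad \tau=\sum_t\{Y_{t+1}(1)-Y_{t+1}(0)-\beta_t\},\qquad \Phi=\sum_t\xi_tm_t.\tag{11}$$
Put $h_t=\nu e_t/\mathbb E[e_t^2\mid\mathcal X_t]$. It satisfies $|h_t|\le1$, $\mathbb E[h_t\mid\mathcal X_t]=0$ and $\mathbb E[h_te_t\mid\mathcal X_t]=\nu$.

The mirror law makes later treatment effects offset twice the accumulated imbalance $\Phi$.

### C.1 Construction of the Mirror Law

Draw $X$ as under $P$. Independently draw uniform variables $\omega_{t,1},\omega_{t,2}$ on $(0,1)$. Set $\Gamma_t=0$ for $t\le0$. For $t=1,\dots,T$, proceed as follows.

1. Let $\mathsf F_t$ be the conditional distribution function of $\Gamma_{t-k}$ given $X_1,\dots,X_{t-1}$. Set $\eta_t=-1$ if the randomized rank
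$$(1-\omega_{t,1})\mathsf F_t(\Gamma_{t-k}-)+\omega_{t,1}\mathsf F_t(\Gamma_{t-k})$$
exceeds $1/2$, and $\eta_t=1$ otherwise.
2. Set $A_t=1\{\omega_{t,2}\le p+v\eta_th_t\}$ and $Y_{t+1}=Y_{t+1}(A_t)$.
3. Set $\Gamma_t=\Gamma_{t-k}+\nu\eta_t/2+\xi_tm_t$.

Let $Q$ be the law of the resulting records. We also write $\mathbb E_Q$ for expectations in this construction. The probability in step 2 lies strictly between 0 and 1. So the law of $(X,A_1,\dots,A_T)$ has the same null sets as under $P$.

The variables $\eta_t,A_t,\Gamma_t$ depend only on $X_1,\dots,X_t$ and on the uniforms at times $t,t-k,t-2k,\dots$. Hence $\mathsf F_t$ is also the conditional distribution function given all of $X$. Given $X$, the randomized rank is uniform, so $\eta_t$ is a fair sign and $A_t$ is Bernoulli$(p)$. Different residue classes modulo $k$ are conditionally independent. Therefore
$$(X,A_{t-k+1},\dots,A_t)\ \text{ has the same law under }P\text{ and }Q.\tag{12}$$
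In particular, $Q\sim_kP$.

Let $\mathcal G_t$ be generated by $\mathcal X_t$, the uniforms before time $t$, and $\omega_{t,1}$. Both $H_t$ and $\eta_t$ are $\mathcal G_t$-measurable. We have $\mathbb E_Q[\xi_t\mid\mathcal G_t,X]=\eta_th_t$, and the uniforms are independent of $X$. It follows that
$$\mathbb E_Q[\xi_t\mid\mathcal G_t]=0,\qquad \mathbb E_Q[\xi_te_t\mid\mathcal G_t]=\nu\eta_t.\tag{13}$$

The first identity gives $Q(A_t=1\mid H_t)=p$, so $Q\in\mathcal M$. Here $X$ serves only to define the observed law. Drawing each observed variable from its $Q$-conditional law given the past realizes $Q$ as an ordinary MRT.

### C.2 A Bound on the Remaining Imbalance

Put $U=\nu\sum_t\eta_t$ and $\Gamma=\sum_{t>T-k}\Gamma_t=\Phi+U/2$. We show that
$$4\,\mathbb E_Q\Gamma^2\le Ck.\tag{14}$$

Run a second copy of the construction, marked by primes, with the same $X$ and fresh uniforms. Define
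$$\Delta_t=\Gamma_t-\Gamma_t',\qquad \Delta_t^\circ=\Delta_{t-k}+\nu(\eta_t-\eta_t')/2,\qquad \ell_t=\mathbb E\cosh(\vartheta\Delta_t),$$
where $\vartheta>0$ is chosen below. Let $\mathcal D=\{\eta_t\ne\eta_t'\}$, which has probability $1/2$ given $X$. On $\mathcal D$ the two copies lie in opposite halves of their conditional distribution, so $|\Delta_t^\circ|=\big||\Delta_{t-k}|-\nu\big|$. Off $\mathcal D$, we have $\Delta_t^\circ=\Delta_{t-k}$.

Condition on $X$, and let $q$ be a median that separates the halves. Let $\alpha$ be the conditional mean of $\cosh(\vartheta\Delta_{t-k})$ given $\mathcal D$. The distance between copies in opposite halves is at least the distance from either copy to $q$. Hence the mean of $\cosh\{\vartheta(\Gamma_{t-k}-q)\}$ within each half is at most $\alpha$.

For two copies in the same half, $|\Delta_{t-k}|$ is at most the larger of their distances to $q$. So the conditional mean of $\cosh(\vartheta\Delta_{t-k})$ off $\mathcal D$ is at most $2\alpha$. Averaging over $X$ gives
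$$\mathbb E[\cosh(\vartheta\Delta_{t-k})1_{\mathcal D}]\ge\ell_{t-k}/3 .$$
The identity $\cosh(x-y)=e^{-y}\cosh x+e^{-x}\sinh y$, with $x=\vartheta|\Delta_{t-k}|$ and $y=\vartheta\nu$, now yields
$$\mathbb E\cosh(\vartheta\Delta_t^\circ)\le\Big(1-\frac{1-e^{-\vartheta\nu}}3\Big)\ell_{t-k}+\frac{\sinh(\vartheta\nu)}2 .$$

The increment $\Delta_t-\Delta_t^\circ=(\xi_t-\xi_t')m_t$ is bounded by $1/v$ in absolute value. As in (13), it has mean zero given $\mathcal G_t\vee\mathcal G_t'$, and $\Delta_t^\circ$ is measurable for that σ-field. Hoeffding's lemma gives
$$\ell_t\le e^{\vartheta^2/(2v^2)}\Big\{\Big(1-\frac{1-e^{-\vartheta\nu}}3\Big)\ell_{t-k}+\frac{\sinh(\vartheta\nu)}2\Big\}.$$
The coefficient of $\ell_{t-k}$ is $1-\vartheta\nu/3+O(\vartheta^2)$. Choose $\vartheta$, depending only on $p$ and $\nu$, so that it is less than 1. Since $\ell_t=1$ for $t\le0$, all the $\ell_t$ are bounded by a constant depending only on $p$ and $\nu$.

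Finally, $\mathbb E_Q[\Gamma_t\mid X]=0$, so $\mathbb E_Q\Gamma_t^2=\mathbb E\Delta_t^2/2\le\ell_t/\vartheta^2$. The $k$ summands of $\Gamma$ are centered and independent given $X$. This proves (14).

### C.3 Comparison of the Gains

A span-$k$ estimator has the same $M$ under $P$ and $Q$. Because the null sets agree, the conclusion of Lemma A.1(1) holds under both laws. Then (12) and orthogonality of martingale differences give
$$\mathbb E_QM^2=\mathbb E_PM^2,\qquad \mathbb E_Q[\Phi M]=\mathbb E_P[\Phi M],\qquad \mathbb E_Q[\tau M]=\mathbb E_P[\tau M]=0 .$$

Under $P$, every expectation $\mathbb E[\xi_se_s\xi_tg_t]$ vanishes. Under $Q$ there are three cases:

- For $s<t$, it vanishes by (13).
- For $s=t$, it vanishes by (12).
- For $s>t$, it equals $\nu\mathbb E_Q[\eta_s\xi_tg_t]$ by (13).

Also $\mathbb E_Q[\eta_s\xi_tg_t]=0$ for $s\le t$. From (11) we obtain
$$G_P=2\mathbb E_Q[\Phi M]-\mathbb E_QM^2,\qquad G_Q=G_P+2\mathbb E_Q[UM].$$
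Consequently
$$G_P+G_Q=4\mathbb E_Q[\Gamma M]-2\mathbb E_QM^2\le2\mathbb E_Q\Gamma^2\le Ck .$$
For a no-harm estimator both gains are nonnegative. Hence $G_P\le Ck$, and Cauchy–Schwarz gives $\mathbb E_PM^2=\mathbb E_QM^2\le4\mathbb E_Q\Gamma^2\le Ck$.

For the unadjusted variances, $\tau$ is orthogonal to $\sum_t\xi_t\tilde Y_t$ under both laws, by (12). Under $Q$,
$$\sum_t\xi_t\tilde Y_t=2\Gamma+\sum_t\{\xi_t(e_t-m_t)-\nu\eta_t\}.$$
By (13), the terms in braces are martingale differences. Each has second moment at most $\mathbb E_Q[\xi_t^2(e_t-m_t)^2]=\mathbb E_P[\xi_t^2\tilde Y_t^2]$. These bounds sum to $\mathbb E_P(\sum_t\xi_t\tilde Y_t)^2$. The triangle inequality and (14) give the stated bound on $V_Q^{\mathrm U}$.

For the converse, (10) with weights $(0,\dots,0,1)$ gives gain $a_n^2\ge0$ at every law. With no carryover, $\mathbb E[\xi_t\tilde Z_t\psi_s]=0$ for $s\ne t$. So $D_n=\sum_{t>T-k}D_t^{\mathrm L}$, which gives the stated gain. ∎

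For another span-1 benchmark with bounded adjustments $g_t^0(Z_t)$, subtract $g_t^0$ from $m_t$ and $\tilde Y_t$, and let $M$ be the difference of the influence functions. Only the bound used in Hoeffding's lemma changes.

### C.4 Proof of Corollary 4.3

Let $P^0$ be the product of the record laws. Realize it with potential outcomes that are independent given $Z_t$. Since $p^2+(1-p)^2\ge1/2$, it satisfies Assumption 4.1. Lemma A.1(3) and Theorem 4.2 give
$$\mathbb E_PM^2=\sum_t\mathbb E[\xi_t^2g_t(Z_t)^2]=\mathbb E_{P^0}M^2\le C .$$
The last claim follows from the triangle inequality. ∎

## Appendix D: Proof of Theorem 4.4

In model (6), $\psi_t=D_t^{\mathrm L}+\sigma\xi_t\epsilon_t/2$ and $D_t^{\mathrm L}=a\xi_tZ_t/2$.

### D.1 The Upper Bound

Fix $0\le x<w\sigma$ and abbreviate $r_i=r_i(x)$. Generate the $k$ residue classes independently, starting from $\Gamma_t=0$ for $t\le0$.

Let $t$ be the $i$th member of its class. Draw $Z_t$ and $A_t$ afresh as under $P$, along with an independent standard normal $\zeta_t$. Define $Y_{t+1}$ by (6), with
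$$\epsilon_t=\frac{\xi_t}2\Big(-\rho_i\frac{\Gamma_{t-k}}{r_{i-1}}+\sqrt{1-\rho_i^2}\,\zeta_t\Big),\qquad \rho_i=\frac{\min(x,r_{i-1})}{w\sigma}<1 .$$
For $i=1$, read $\Gamma_{t-k}/r_0$ as zero. Then $u_t=-\sigma\rho_i\Gamma_{t-k}/r_{i-1}$. Set
$$\Gamma_t=\Gamma_{t-k}+wu_t+D_t^{\mathrm L}=\kappa_i\Gamma_{t-k}+D_t^{\mathrm L}.$$

By induction, $\Gamma_t\sim N(0,r_i^2)$. The expression in parentheses in $\epsilon_t$ is therefore standard normal and independent of $(Z_t,A_t)$. By symmetry, so is $\epsilon_t$. Each record has its $P$-law, so the resulting law $Q\in\mathcal M$ satisfies $Q\sim_kP$. Also $Q\ll P$, since $\rho_i<1$.

Let $\Phi=\sum_tD_t^{\mathrm L}$. By Lemma A.1(2), the first term of (2) is the same under $P$ and $Q$, and equals $2\mathbb E_Q[\Phi M]-\mathbb E_QM^2$. The second term vanishes under $P$. Hence
$$(1-w)G_P+wG_Q=2\mathbb E_Q\Big[M\sum_{t>T-k}\Gamma_t\Big]-\mathbb E_QM^2\le\mathbb E_Q\Big(\sum_{t>T-k}\Gamma_t\Big)^2=k\,r_n(x)^2 .$$
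Letting $x\uparrow w\sigma$ proves the upper bound in part 1.

For a no-harm estimator, it follows that $G_P\le kr_n(w\sigma)^2/(1-w)$ for $0<w<1$. By continuity this also holds at $w=0$. So $G_P\le kK_na^2$.

### D.2 Attainment

At every $Q\sim_kP$, the block quantities are $a_i=a\sqrt k$ and $\sigma_i=\sigma\sqrt k$. Let $\lambda(x)$ be the weights (5) for the constants $(a,x)$, and put
$$F(x)=a^2\sum_i\{2\lambda_i(x)-\lambda_i(x)^2\},\qquad \Omega(x)=2a\sum_{i<n}\Big(\sum_{l\le i}\lambda_l(x)^2\Big)^{1/2}.$$
By Lemma 3.5, these functions are continuous and $F(x)-x\Omega(x)=r_n(x)^2$. By (10), estimator (3) with the fixed weights $\lambda(x)$ satisfies
$$G_P=kF(x),\qquad G_Q\ge k\{F(x)-\sigma\Omega(x)\}.$$
Taking $x=w\sigma$ proves part 1.

The function $F-\sigma\Omega$ is positive at $x=\sigma$. If it is nonnegative at 0, take $x=0$. Otherwise take a zero $x\in(0,\sigma)$. In both cases
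$$F(x)=\frac{\sigma r_n(x)^2}{\sigma-x}\ge K_na^2,\qquad F(x)-\sigma\Omega(x)\ge0 .$$

It remains to make the estimator no-harm on all of $\mathcal M$. Fix $\lambda=\lambda(x)$. At an arbitrary law, use that law's $a_i$ and $\sigma_i$ to define
$$\chi=\min\Big\{1,\ \frac{2\big(\sum_i\lambda_ia_i^2-\sum_i\sigma_iL_{i-1}\big)_+}{L_n^2}\Big\},$$
with $\chi=0$ if $L_n=0$. Then $J(\chi\lambda)\ge0$.

The plug-in $\hat\chi$ is consistent when $L_n>0$. When $L_n=0$, every block with $a_i>0$ has $\lambda_i=0$. So Lemma 3.5 applies to the weights $\hat\chi\lambda$ and gives a no-harm span-$k$ estimator. At $P$ we have $\chi=1$, so its gain is $kF(x)\ge kK_na^2$.

### D.3 The Limit

For $x>0$, the map $r\mapsto\{a^2+(r-x)_+^2\}^{1/2}$ is nondecreasing and has one fixed point. That point is $a$ if $x\ge a$, and $(a^2+x^2)/(2x)$ otherwise. The sequence $r_n(x)$ increases to it, while $r_n(0)\to\infty$.

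The functions minimized in $K_n$ are continuous maps from $[0,\sigma]$ to $(0,\infty]$, and they increase with $n$. By compactness, their minima converge to the minimum of their limit. If $a<\sigma$, that limit and the expression defining $K$ agree on $(0,a]$ and both increase on $[a,\sigma)$. If $a\ge\sigma$, they agree throughout. This proves (7). ∎

## Appendix E: Proof of Theorem 4.5

We drop $t$ from the moments when it is fixed. Put $\dot\gamma=\gamma_1-\gamma_0$ and $\varepsilon_t=Y_{t+1}-\mu_{A_t}-\gamma_{A_t}^\top\tilde Z_t$. Then
$$\psi_t=D_t^{\mathrm L}+\dot\gamma^\top\tilde Z_t+\xi_t\varepsilon_t.\tag{15}$$

### E.1 The Guarantee

Let $W$ be centered, square-integrable and $\mathcal F_{t-1}$-measurable. Write $W=W'+W''$, where $W'$ is its linear projection on $\tilde Z_t$. Both parts are independent of $A_t$. By (15) and the normal equations in each arm,
$$\mathbb E[u_tW]=\mathbb E[\dot\gamma^\top\tilde Z_tW']+\mathbb E[\varepsilon_tW''\mid A_t=1]-\mathbb E[\varepsilon_tW''\mid A_t=0].$$
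Its absolute value is at most $b\|W'\|+(s_0+s_1)\|W''\|\le\bar\sigma\|W\|$. Thus $\|u_t\|\le\sigma_t$ throughout $\mathcal Q$.

In (10) we may replace $\psi_t-D_t^{\mathrm L}$ by $u_t$, which gives $G_Q\ge J(\lambda)$ with the present $\sigma_t$. By Lemma 3.5, the plug-in weights guarantee $r_T^2$.

### E.2 Least Favorable Laws

Suppose that $O_1,\dots,O_{t-1}$ have been generated. Let $W$ be a function of them with mean 0 and variance 1, and let $0\le\rho\le1$. We construct $O_t$ with the required moments and with
$$u_t=-\rho\bar\sigma W,\qquad \mathbb E[\varepsilon_t\mid Z_t,A_t]=0.\tag{16}$$

Use the convention $0/0=0$. Independently of the past and of each other, draw:

- the treatment $A_t\sim\text{Bernoulli}(p)$;
- a sign $\eta$ with mean $-\rho$;
- an indicator $I\sim\text{Bernoulli}(b^2/\bar\sigma^2)$;
- a vector $\zeta\sim N(0,\Sigma-\Sigma\dot\gamma\dot\gamma^\top\Sigma/b^2)$.

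Set
$$\tilde Z_t=\frac{\Sigma\dot\gamma}{b^2}\,\bar\sigma I\eta W+\zeta,\qquad \varepsilon_t=(2A_t-1)\frac{s_{A_t}}{s_0+s_1}\,\bar\sigma(1-I)\eta W .$$
Then $\tilde Z_t$ has mean 0 and covariance $\Sigma$, and $\varepsilon_t$ has variance $s_j^2$ in arm $j$.

On $\{I=1\}$ the residual is zero. On $\{I=0\}$, the pair $(Z_t,A_t)$ is independent of the centered variable $\eta W$. This proves the second identity in (16).

Given $\mathcal F_{t-1}$, the last two terms of (15) have means $-\rho\bar\sigma W\,\mathbb EI$ and $-\rho\bar\sigma W(1-\mathbb EI)$. This proves the first identity. Whenever the variable to be standardized below is zero, use an independent fair sign for $W$ and take $\rho=0$.

For part 1, take $W=\sum_{l<t}\lambda_lD_l^{\mathrm L}/L_{t-1}$ and $\rho\bar\sigma_t=\sigma_t$. The resulting law lies in $\mathcal Q$, and (10) equals $J(\lambda)$.

For part 2, start from $\Gamma_0=0$ and take
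$$W=\Gamma_{t-1}/r_{t-1},\qquad \rho\bar\sigma_t=\min(\sigma_t,r_{t-1}),\qquad \Gamma_t=\Gamma_{t-1}+u_t+D_t^{\mathrm L}.$$
Then $\Gamma_t=\kappa_t\Gamma_{t-1}+D_t^{\mathrm L}$, so $\|\Gamma_t\|=r_t$ by induction. The resulting law $Q$ lies in $\mathcal Q$.

For any span-1 estimator, $g_t$ is a function of $Z_t$ by Lemma A.1(3). Equations (15) and (16) give $\mathbb E_Q[\psi_t\xi_tg_t]=\mathbb E_Q[D_t^{\mathrm L}\xi_tg_t]$. Hence (2) becomes
$$G_Q=2\mathbb E_Q[\Gamma_TM]-\mathbb E_QM^2\le\mathbb E_Q\Gamma_T^2=r_T^2 .\qquad∎$$
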